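# The Complexity of Analyzing and Synthesizing First-Order Methods for Time-Varying Smooth Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust control reduces the analysis and design of first-order methods to convex searches over Zames–Falb multipliers. Each search is tractable once the multiplier length is fixed. In this paper, we show that the underlying problems are hard. For every fixed condition number, it is EXPTIME-hard to decide whether a given linear time-invariant method converges on all smooth strongly convex functions, and whether a single-input single-output plant admits a Zames–Falb multiplier. This excludes polynomial-time algorithms unconditionally. For methods with an internal model, approximating the best time constant is as hard as the shortest vector problem. Convex synthesis with sufficiently long causal multipliers is nevertheless optimal up to universal factors in the time constant and the condition number.

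## 1 Introduction

A first-order method is a linear system in feedback with a gradient. Its convergence can therefore be certified with Zames–Falb multipliers [2, 3], and the method can even be designed jointly with a causal multiplier by convex programming [4]. Van Scoy and Bianchin [1] extended this design to time-varying objectives by embedding an internal model. Their stated goal is an efficient procedure that returns the fastest method for a given model.

These procedures fix the length of the multiplier in advance, and an infeasible program leaves open whether a longer multiplier would succeed. One might hope to remove this defect with a better parameterization or another kind of certificate. We show that no efficient exact test exists.

*Contributions:* Our main result is that verifying convergence is EXPTIME-hard, and that the gap version of the Zames–Falb test is EXPTIME-complete (Theorem 1). We then reduce the shortest vector problem to approximating the optimal time constant for a given internal model (Theorem 2). Finally, we bound the loss caused by using only causal multipliers, uniformly over all internal models (Theorem 3).

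*Related works:* Convex searches over multipliers are developed in [5], and dual bounds in [6]. The closest work is that of Kharitenko and Scherer [7]. They proved that the multiplier test is exact when the dimension is unrestricted, and approximated it by linear programs on roots of unity. The test is not exact in dimension one [8]. Hardness results in control typically concern many uncertain parameters, switching, or nonconvex design constraints [9, 10]. We know of no earlier complexity lower bound for the multiplier test itself, which is convex and has a single channel. For quadratic objectives, the rate bounds of [11] depend on the internal model only through its order.

Our proofs use refereed games [12] and their sequence form [13]. We also borrow the ideas of encoding Boolean problems on roots of unity [14], clustering poles geometrically [15], converting lattices to Diophantine approximation [16, 17], and designing controllers by interpolation [22].

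*Notation:* The imaginary unit is $\mathrm i$, and transfer functions have argument $\zeta$. All input numbers are rationals written in binary. EXPTIME is the class of languages decidable in time $2^{\mathrm{poly}}$. The symbol $O^*(\cdot)$ hides a factor $2^{\mathrm{poly}(\ell)}$, where $\ell$ is the length of the original input. This factor does not depend on accuracy parameters chosen later.

## 2 Problem Setup

Consider minimizing $f(z,\theta_k)$ over $z\in\mathbb R^d$ at times $k=0,1,\dots$. Let $0<\mu<L$ and $\kappa=L/\mu$. Let $\mathcal F_{\mu,L}$ be the set of $L$-smooth, $\mu$-strongly convex functions with minimizer $0$, in any finite dimension.

**Assumption 1 (Objective).** We have $f(z,\theta)=h(z-\Pi\theta)$ for an unknown $h\in\mathcal F_{\mu,L}$ and an unknown matrix $\Pi$.

**Assumption 2 (Exosystem).** We have $\theta_{k+1}=S\theta_k$, where $S$ is a known orthogonal matrix whose set of eigenvalues $\Omega$ contains $1$.

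As in [1], a method has the form

$$x_{k+1}=(A\otimes I_d)x_k+(B\otimes I_d)w_k,\qquad z_k=(C\otimes I_d)x_k,\qquad w_k=\nabla_zf(z_k,\theta_k),\tag{1}$$

where $B$ is a column and $C$ is a row. We omit the Kronecker factors from now on.

**Assumption 3 (Internal model).** Each $\omega\in\Omega$ is an eigenvalue of $A$ with an eigenvector outside $\ker C$.

The optimizer $\Pi\theta_k$ is then the output of a free motion $x_k^\star$ of (1), and $x_k-x_k^\star$ obeys (1) with the static objective $h$. Tracking therefore reduces to the following property.

**Definition 1.** The method has *rate* $\rho$ if there is a constant $c$ such that $\|x_k\|\le c\rho^k\|x_0\|$ for every $h\in\mathcal F_{\mu,L}$ and every trajectory with $w_k=\nabla h(z_k)$. It *converges* if it has some rate $\rho<1$. The corresponding *time constant* is $1/(1-\rho)$.

**Problem 1 (Analysis).** Given $(A,B,C)$, decide whether the method converges.

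**Problem 2 (Synthesis).** Given $S$ and $\kappa$, approximate the infimum $\tau_\star(\Omega,\kappa)$ of the time constants of methods that satisfy Assumption 3.

Problem 2 is the robust control problem of [1] for a general set of modes. In [1] the objective may depend arbitrarily on $\theta$, so the modes must be closed under products. Assumption 1 does not require this closure.

## 3 Robust Control Reformulation

### 3.1 Transformations

Put $q=w-\mu z$, $p=Lz-w$, and $A_\mu=A+\mu BC$. Then $x_{k+1}=A_\mu x_k+Bq_k$, and the transfer function from $q$ to $-p$ is

$$T(\zeta)=1-(L-\mu)C(\zeta I-A_\mu)^{-1}B.$$

The objective $\frac\mu2\|z\|^2$ shows that any rate is at least the spectral radius of $A_\mu$. We thus assume that $A_\mu$ is Schur. Rewriting $Av=\omega v$ as $v=-\mu(\omega I-A_\mu)^{-1}BCv$ shows that, under Assumption 3,

$$T(\infty)=1,\qquad T(\omega)=\kappa\quad(\omega\in\Omega).\tag{2}$$

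Conversely, every stable real rational $T$ satisfying (2) defines such a method: realize $(1-T)/(L-\mu)$ as $(A_\mu,B,C)$ and set $A=A_\mu-\mu BC$.

### 3.2 Multipliers

A *multiplier* is a function

$$M(\zeta)=1-\sum_{t\in\mathbb Z}m_t\zeta^{-t},\qquad m_t\ge0,\qquad\sum_tm_t\le1.$$

The Zames–Falb test asks whether the *margin*

$$\operatorname{mar}(T)=\sup_M\min_{|\zeta|=1}\operatorname{Re}[M(\zeta)T(\zeta)]\ \ge0$$

is positive. The following is a variant of the exactness theorem of [7]. We prove it in Appendix A.

**Proposition 1 (Exactness).**

1. If $\operatorname{mar}(T)>0$, the method converges.
2. If the method has rate $\rho_0$, then $\zeta\mapsto T(\rho\zeta)$ has positive margin for each $\rho\in(\rho_0,1]$.
3. If no multiplier makes $\operatorname{Re}(MT)$ positive at all $N$th roots of unity, then for some $h\in\mathcal F_{\mu,L}$ the method has a periodic orbit that avoids the minimizer.

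Convex synthesis uses a causal condition. Suppose that $A_\mu$ has spectral radius below $\rho$, and that a finitely supported multiplier with lags $t\ge1$ satisfies

$$\sum_tm_t\rho^{-2t}\le1,\qquad\operatorname{Re}(MT)>0\ \text{ on }|\zeta|=\rho.\tag{3}$$

Then the method has rate $\rho$, by the Kalman–Yakubovich–Popov lemma and [1, Proposition 1]; see also [2, 4]. Let $\tau_{\rm cvx}(\Omega,\kappa)$ be the infimum of $1/(1-\rho)$ subject to (2) and (3). This is the value of convex synthesis with unrestricted multiplier length.

## 4 Complexity of Analysis and Design

### 4.1 Analysis

**Theorem 1 (Complexity of analysis).** *Fix rationals $0<\mu<L$ and let $\Omega=\{1\}$. For every language in EXPTIME, there is a polynomial-time map from words to methods satisfying Assumption 3, together with a rational $\varepsilon>0$, such that $A_\mu$ is Schur and:*

1. *if the word is in the language, then $\operatorname{mar}(T)\ge\varepsilon$ and the method converges;*
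2. *otherwise, $\operatorname{mar}(T)=0$, and for some $h\in\mathcal F_{\mu,L}$ the method has a periodic orbit that avoids the minimizer.*

*Conversely, the margin can be computed to accuracy $\varepsilon$ in time $2^{\mathrm{poly}}$ in the length of $(A,B,C,\varepsilon)$. Distinguishing $\operatorname{mar}(T)\ge\varepsilon$ from $\operatorname{mar}(T)=0$ is therefore EXPTIME-complete.*

The proof is in Appendix B. It treats a multiplier as a probability distribution on lags. Phase constraints at isolated frequencies force a random lag to encode the computation of a circuit. A phase constraint on an arc then imposes exponentially many linear inequalities on the distribution, while costing only polynomially many states.

The theorem has several consequences.

- By the time hierarchy theorem, there is $c>0$ such that no algorithm solves Problem 1, or decides the Zames–Falb test, in time $O(2^{\ell^c})$ on inputs of length $\ell$.
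- Unless PSPACE = EXPTIME, convergence is not equivalent to the feasibility of any linear or bilinear matrix inequality constructible in polynomial time, since such feasibility problems lie in PSPACE [19].
- Unless NP = EXPTIME, neither convergence nor its failure always has a certificate of polynomial length that is checkable in polynomial time.

Interleaving $N_0$ copies of a method preserves both convergence and cycling, and it embeds all $N_0$th roots of unity. Problem 1 is thus equally hard for each fixed finite set of harmonics in [1].

### 4.2 Synthesis

**Theorem 2 (Complexity of synthesis).** *Given a basis of a lattice $\Lambda\subset\mathbb Z^m$ and positive integers $r,\gamma$, one can compute in polynomial time a rational orthogonal matrix $S$ and rationals $\kappa,\tau_0$ such that:*

1. *if $\Lambda$ has a nonzero vector of norm at most $r$, then $\tau_\star\le\tau_{\rm cvx}\le2000\,\tau_0$;*
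2. *if it has none of norm at most $\gamma r$, then $\tau_{\rm cvx}\ge\tau_\star\ge\gamma^2\tau_0/7$.*

For every constant $\gamma$, distinguishing these lattices is NP-hard under randomized reductions [18]. The same therefore holds for approximating $\tau_\star$ or $\tau_{\rm cvx}$ within any constant factor.

### 4.3 Convex synthesis

The search in [1] is convex because its multipliers are causal. This restriction has a bounded cost, whatever the number and position of the modes.

**Theorem 3 (Near-optimality of convex synthesis).** *For every $\Omega$ and every $\kappa>1$,*

$$\tau_\star(\Omega,\kappa)\le\tau_{\rm cvx}(\Omega,\kappa)\le2\,\tau_\star(\Omega,20\kappa-19).$$

Theorems 2 and 3 are proved in Appendix C.

## 5 Conclusions

The multiplier test is convex and exact, yet it admits no polynomial-time algorithm. Convex synthesis is nearly optimal among linear time-invariant methods, but its limiting value is as hard to approximate as a shortest lattice vector.

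Our instances involve exponentially long time scales described by polynomially many bits. They do not exclude procedures whose cost is polynomial in those time scales. We also do not determine whether Problem 1 is decidable without a promise on the margin.

## Appendix A: Proof of Proposition 1

We use the following interpolation theorem [20]. Finitely many pairs $(z_k,w_k)$ satisfy $w_k=\nabla h(z_k)$ for some $h\in\mathcal F_{\mu,L}$ if and only if the pairs $(p_k,q_k)$, together with $(0,0)$, are cyclically monotone.

*Item 1.* Let $\operatorname{Re}(MT)\ge\varepsilon>0$. By the Zames–Falb theorem [3], in the form of [7, Theorem 1], every trajectory is square summable. It also satisfies the multiplier inequality $\langle q,Mp\rangle_{\ell^2}\ge0$.

Write $p=-Tq+p^0$, where $p^0$ is the free response. Then $\varepsilon\|q\|^2\le2\|q\|\|p^0\|$. Hence $\sum_k\|x_k\|^2\le c\|x_0\|^2$, with $c$ independent of $h$ and $d$. Applying this bound from each starting time shows that the tail sums contract by the factor $1-1/c$ at each step.

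*Items 2 and 3.* For item 2, let $Z$ be the unit circle. For item 3, let $Z$ be the $N$th roots of unity and take $\rho=1$. Suppose that no multiplier makes $\operatorname{Re}[M(\zeta)T(\rho\zeta)]$ positive on $Z$. The minimax theorem gives a probability measure $\sigma$ on $Z$ against which all these functions have nonpositive integral. Put

$$g_t=-\operatorname{Re}\int T(\rho\zeta)\zeta^{-t}\,d\sigma.$$

The choices $M=1$ and $M=1-\zeta^{-t}$ give $g_0\ge0$ and $g_t\le g_0$.

Regard the complex space $L^2(\sigma)$ as a real Hilbert space, and set

$$q_k=(\rho\zeta)^k,\qquad x_k=(\rho\zeta I-A_\mu)^{-1}Bq_k,\qquad z_k=Cx_k,\qquad w_k=q_k+\mu z_k.$$

These vectors satisfy the linear equations in (1), and

$$\langle q_k,p_j\rangle=\rho^{k+j}g_{k-j}\le\tfrac12\big(\langle q_k,p_k\rangle+\langle q_j,p_j\rangle\big).$$

The inequality also holds if either pair is replaced by $(0,0)$. Summing it around a cycle proves cyclic monotonicity.

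Every finite initial segment is therefore a trajectory for some $h\in\mathcal F_{\mu,L}$ on a finite-dimensional subspace. Since $q_k\ne0$, we have $z_k\ne0$. Moreover, $\|x_k\|=\rho^k\|x_0\|$. This contradicts the rate $\rho_0$ in item 2. In item 3 the sequence is periodic, so a single $h$ generates all of it. ∎

## Appendix B: Proof of Theorem 1

The proof relies on three lemmas. Fix a language in EXPTIME. We call a word *accepted* if it is in the language, and *rejected* otherwise.

**Lemma 1 (Three families of equations).** *From a word, one can compute in polynomial time an integer $n\ge1$ and circuits for maps*

$$e_l:\mathcal C\to\{0,\dots,8^n-1\},\qquad\varsigma_l:\mathcal C\to\{\pm1\}\qquad(l=1,2,3)$$

*on $\mathcal C=\{0,1\}^{3n}$, with the following property. For $s:\mathcal C\to[0,\infty)$, define the residuals*

$$R_l(e)=\sum_{c:\,e_l(c)=e}\varsigma_l(c)s(c).$$

*If the word is accepted, all residuals vanish for some $s\ne0$. If it is rejected, then $\|s\|_1=O^*(\max_{l,e}|R_l(e)|)$ for every $s\ge0$.*

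*Proof.* Feige and Kilian [12] proved that every language in EXPTIME has a randomized polynomial-time referee who exchanges private messages with two competing players, with the following guarantee. On accepted words, the first player can force an acceptance probability of at least $2/3$. On rejected words, the second player can force a probability of at most $1/3$.

Pad the protocol so that the numbers of rounds, message bits, and coins are fixed. A history of a player is a sequence of questions $\mathsf q$ and answers $\mathsf a$. For complete histories $\sigma,\sigma'$ of the two players, let $W(\sigma,\sigma')$ be the fraction of coin strings for which the referee, given the listed answers, asks the listed questions and accepts. Consider nonnegative unknowns satisfying

$$\begin{gathered}
\sum_{\mathsf a}X(\sigma\mathsf{qa})=X(\sigma),\qquad Y(\sigma')=\sum_{\sigma\text{ complete}}W(\sigma,\sigma')X(\sigma)\quad(\sigma'\text{ complete}),\\
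Y(\sigma'\mathsf q)\le Y(\sigma'\mathsf{qa}),\qquad Y(\sigma')=\sum_{\mathsf q}Y(\sigma'\mathsf q)\quad(\sigma'\text{ incomplete}),\\
Y(\emptyset)\ge\tfrac12X(\emptyset).
\end{gathered}$$

When $X(\emptyset)=1$, the first equations say that $X(\sigma)$ is the probability that some strategy gives the answers in $\sigma$ when asked its questions. By backward induction, the largest $Y(\emptyset)$ allowed by the next three constraints is the acceptance probability against a best reply. An accepted word thus yields a nonzero solution.

Suppose the word is rejected and all constraints hold within $\eta$. Normalize each vector $X(\sigma\mathsf q\,\cdot)$ to a probability vector, choosing arbitrarily if it is zero. By induction on the rounds, the resulting strategy $X'$ satisfies $X=X(\emptyset)X'+O^*(\eta)$. Backward induction gives $Y(\emptyset)\le X(\emptyset)/3+O^*(\eta)$. The last constraint forces $X(\emptyset)=O^*(\eta)$. Then all unknowns and slacks are $O^*(\eta)$.

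Introduce slack variables and write the system as $Hv=0$, $v\ge0$. Index its rows and columns by $\{0,1\}^n$. One extra row sets the sum of the unused unknowns to zero, and unused rows are zero. The entries are $0,\pm1,\pm\frac12$, or $\pm W(\sigma,\sigma')$. For a polynomially bounded $n$, we can therefore write

$$H(y,u)=2^{-n}\sum_{o\in\{0,1\}^n}a(y,u,o),$$

where $a$ takes values $\pm1$ and is computed by a circuit that we can construct.

Identify $\mathcal C$ with the pairs $(u,j)$, where $j\in\mathbb Z_{4^n}$ encodes $(y,o)$. The three families are

$$s(u,2j)-s(u,2j+1)=0,\qquad s(u,2j+1)-s(u,2j+2)=0,\qquad\sum_{u,o}a(y,u,o)\,s(u,(y,o))=0.$$

Each unknown occurs in exactly one equation of each family. The number of that equation and the coefficient define $e_l$ and $\varsigma_l$.

A solution $v$ gives the solution $s(u,j)=v(u)$. Conversely, suppose all residuals are at most $\eta$ in modulus, and put $v(u)=\sum_js(u,j)$. The first two families give $s(u,j)=4^{-n}v(u)+O^*(\eta)$. The third gives $Hv=O^*(\eta)$. For a rejected word, $\|s\|_1=\|v\|_1=O^*(\eta)$ follows. ∎

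A *test* is a triple $(I,\varsigma,r)$ consisting of an integer interval, a sign, and a rational threshold. The interval is specified by its endpoints.

**Lemma 2 (Cosine moments).** *From a word, one can compute in polynomial time a rational $\eta\in(0,1)$ and a list of tests, with disjoint intervals of positive integers and thresholds in $[\eta,1]$, such that:*

1. *if the word is accepted, some random angle $\alpha$ satisfies $\varsigma\,\mathbb E\cos j\alpha\ge r+\eta$ for all tests and all $j\in I$;*
2. *if it is rejected, no random angle satisfies $\varsigma\,\mathbb E\cos j\alpha\ge r-\eta$ for all tests and all $j\in I$.*

*Proof. Step 1: a random card.* The numbers $P_l=2\cdot8^n+l$, for $l=1,2,3$, are pairwise coprime. Let $P=P_1P_2P_3$. Call the elements of $\mathcal C$ *data cards*. Give each one the position $k(c)\in[0,P)$ with $k(c)\equiv e_l(c)\pmod{P_l}$ for all $l$, and the six signs $\varsigma_{l,\pm}(c)=\pm\varsigma_l(c)$.

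Add eight *background cards*. Two have position $0$ and all signs $+1$. For each $l$, two have position $P_l$ and $\varsigma_{l,+}=\varsigma_{l,-}=-1$. Their other four signs are all $+1$ on one card and all $-1$ on the other.

Put $\beta=(1-P^{-2})/8$. We impose two requirements on a random card:

- **(R1)** Each background card has probability at least $\beta$, and the data cards have total probability at least $P^{-2}$.
- **(R2)** $\mathbb E[\varsigma_{l,\pm}\cos(2\pi jk/P)]\ge0$ for all six signs and all $0\le j<P$.

The bounds in (R1) sum to one, so they must be equalities. If $s(c)$ is the probability of the data card $c$, the expectation in (R2) is then

$$2\beta\Big(1-\cos\frac{2\pi jP_l}{P}\Big)\pm\sum_{c\in\mathcal C}s(c)\varsigma_l(c)\cos\frac{2\pi jk(c)}P.\tag{4}$$

If $P/P_l$ does not divide $j$, the first term is at least $16\beta/P^2\ge P^{-2}$, so (4) is nonnegative. If $j=j'P/P_l$, then (4) equals

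$$\pm\sum_eR_l(e)\cos(2\pi j'e/P_l).\tag{5}$$

By Lemma 1, the requirements are feasible for an accepted word.

Suppose they hold within $\delta$. The background probabilities are then $\beta+O(\delta)$, so (5) is $O(\delta)$ for every $j'$. Since $0\le e<P_l/2$, Fourier inversion gives $R_l(e)=O(\delta)$. For a rejected word, Lemma 1 then gives

$$P^{-2}=O^*(\delta).\tag{6}$$

*Step 2: several angles.* Build a circuit of AND and NOT gates whose input names a card. Every input string should name some card, and every card should have a name. On distinct wires, the circuit outputs:

- the binary digits of $k$, with digit $i$ on wire $t(i)$;
- six bits $b$ representing the signs as $(-1)^b$;
- nine bits that vanish exactly on the nine events in (R1).

Add a constant wire $b_0=1$. For each AND gate, add a wire carrying the XOR of its inputs. The wire values $b_t\in\{0,1\}$ are then consistent exactly when they satisfy the *gate equations*

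$$b_{\rm in}+b_{\rm out}-b_0=0\quad\text{(NOT)},\qquad b_{\rm in}+b_{\rm in'}-2b_{\rm out}-b_{\rm xor}=0\quad\text{(AND)}.$$

Take an angle $\alpha$ and an angle $\vartheta_t$ for each wire. Put $\phi=\pi/(4P)$ and $\psi_t=\vartheta_0+\vartheta_t$. Consider the following inequalities:

- **(a)** $-\mathbb E\cos(4P\vartheta_t)\ge1$ and $\mathbb E\cos\vartheta_t\ge\cos\phi$, for each wire.
- **(b)** $\mathbb E\cos(\sum_tn_t\psi_t)\ge1$, for each gate equation $\sum_tn_tb_t=0$.
- **(c)** $\mathbb E\cos(\alpha-4\sum_i2^i\psi_{t(i)})\ge1$.
- **(d)** $\mathbb E\cos(P\psi_t)$ is at least the corresponding bound in (R1), for each event wire.
- **(e)** $\mathbb E\cos(j\alpha+2P\psi_t)\ge0$, for each sign wire and all $0\le j<P$.

Encode a card by $\vartheta_t=(2b_t-1)\phi$ and $\alpha=2\pi k/P$, so that $\psi_t=2\phi b_t$. Then (a)–(c) hold, while (d) and (e) are exactly (R1) and (R2).

Conversely, suppose (a)–(e) hold within $8\eta$. By the first part of (a), rounding $\vartheta_t$ to the nearest odd multiple of $\phi$ moves it by $O(\sqrt\eta)$ in expectation. Among these multiples, only $\pm\phi$ attain the cosine $\cos\phi$, and the others fall short by at least a constant times $P^{-2}$. The second part of (a) thus shows that all rounded angles equal $\pm\phi$, except with probability $O^*(\sqrt\eta)$.

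Negating all angles changes no cosine, so we may assume $\vartheta_0=\phi$. A violated gate equation lowers its cosine by at least a constant times $P^{-2}$. By (b), the wires are therefore consistent except with probability $O^*(\sqrt\eta)$. By (c), replacing $\alpha$ with $2\pi k/P$ moves it by $O^*(\sqrt\eta)$ in expectation.

Use a fixed card on the exceptional event. We obtain a random card that satisfies (R1) and (R2) within $O^*(\sqrt\eta)$. Fix $\eta=2^{-\mathrm{poly}}\le P^{-2}/8$ so small that this contradicts (6) for a rejected word.

*Step 3: one angle.* Substitute $\vartheta_t=D^{t+1}\alpha$ for a large integer $D=2^{\mathrm{poly}}$. The integer coefficient vectors in (a)–(e) are nonzero, distinct up to sign, and of size $O^*(1)$. For large $D$, they therefore become distinct positive frequencies after taking absolute values. Each sign wire in (e) gives one interval, and every other inequality gives a single frequency.

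Give the six intervals the threshold $r=\eta$. For an inequality in (a)–(d) with right side $r^\circ$, choose a rational $r\in[r^\circ-7\eta,r^\circ-6\eta]$. Item 2 follows from Step 2.

For item 1, take a feasible random card and replace it, with probability $4\eta$, by a background card at position $0$. Then the expectations in (e) are at least $4\eta$, and (a)–(d) hold within $4\eta$.

Every point $(\alpha,\vartheta_0,\vartheta_1,\dots)$ is within $2\pi/D$, in each coordinate, of a point $(\alpha',D\alpha',D^2\alpha',\dots)$. To find $\alpha'$, adjust $\alpha$ by at most $\pi/D^{t+1}$ to match $\vartheta_t$, successively for $t=0,1,\dots$. For large $D$, this changes each expectation by at most $\eta$, which proves item 1. ∎

**Lemma 3 (Phase realization).** *Consider a list of disjoint closed arcs in $[\pi/4,3\pi/4]$, possibly single points, with endpoints in $2\pi\mathbb Z/N$. Label each by a number $c=-r\mp\mathrm i$ with rational $r\in[0,1]$. Let $\epsilon>0$ be rational, with $N\epsilon$ sufficiently small. One can compute in polynomial time a stable rational function $T$ with rational coefficients such that $T(\infty)=1$, $T(1)=\kappa$, and $|T|\ge2^{-\mathrm{poly}}$ on the unit circle. At $\zeta=e^{\mathrm i\xi}$, it satisfies:*

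1. *$\operatorname{Re}T\ge c_0|T|$ for $0\le\xi\le\epsilon$;*
2. *$\arg T=s\arg c+O(\epsilon)$ for $\epsilon<\xi\le\pi$, where $c$ labels the nearest arc and $s=s(\xi)\in[0,1]$. Moreover, $s=1$ on the arc and $s=0$ at distance greater than $2\epsilon$ from it.*

*The constant $c_0>0$ and the implied constants depend only on $\kappa$.*

*Proof.* Let $\Psi$ be the odd step function that equals $\arg c$ on the $\epsilon$-neighborhood of each arc and vanishes elsewhere on $[0,\pi]$. Take the least $k_0$ with $2^{-k_0}\le\epsilon^2$, and put $\varrho=1-2^{-k_0}$. Define

$$\Phi(\zeta)=\frac{\mathrm i}{2\pi}\int_{-\pi}^{\pi}\frac{\zeta+\varrho e^{\mathrm iy}}{\zeta-\varrho e^{\mathrm iy}}\Psi(y)\,dy=\frac1\pi\sum_yJ_y\log\big(1-\varrho e^{\mathrm iy}/\zeta\big),$$

where the sum runs over the jumps $J_y$ of $\Psi$.

On the unit circle, $\operatorname{Im}\Phi$ is the Poisson average of $\Psi$. The Poisson kernel has mass $O(\epsilon)$ outside $[-\epsilon,\epsilon]$, so $e^\Phi$ has the phase in item 2 for all $\xi\in[0,\pi]$. Also, $\Phi(\infty)=0$, the value $\Phi(1)$ is real and bounded by an absolute constant, and $|\Phi|$ is polynomially bounded on $|\zeta|\ge1$.

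For $|u|\le1$, we have the telescoping identity

$$\log(1-\varrho u)=\sum_{k=0}^{k_0-1}\log\Big(1-\frac{2^{-k-1}u}{1-(1-2^{-k})u}\Big).$$

Each fraction has modulus at most $1/2$. Replace these logarithms, and then the exponential, by Taylor polynomials of polynomial degree. Round the numbers $J_y/\pi$ and $e^{\mathrm iy}$ to polynomially many bits, keeping conjugate symmetry and keeping the latter in the closed unit disc. We obtain a stable $T_0$, of polynomial degree and bit length, with $T_0(\infty)=1$ and $|T_0e^{-\Phi}-1|\le\epsilon$ on $|\zeta|\ge1$.

Finally, let $g=\kappa/T_0(1)$, which lies between two positive constants, and set

$$T(\zeta)=T_0(\zeta)\Big(1+(g-1)\frac{\epsilon^2}{\zeta-1+\epsilon^2}\Big).$$

The last fraction maps the unit circle onto the circle with diameter $[-\epsilon^2/(2-\epsilon^2),1]$. The factor in parentheses is therefore bounded and has real part at least $\min(1,g)/2$. It equals $1+O(\epsilon)$ for $\xi>\epsilon$. All claims follow. ∎

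We also need a fact from [7, Theorem 3]. Given nonnegative weights $m$ on $\mathbb Z_N$ of total mass at most one, the weights

$$m_{t\bmod N}\Big(\frac{\sin(\pi t/N)}{\pi t/N}\Big)^2,\qquad t\in\mathbb Z,\tag{7}$$

have the same total mass. Their multiplier is the piecewise linear interpolant, in $\xi$, of the values of $1-\sum_tm_t\zeta^{-t}$ at the $N$th roots of unity. This follows from the Fourier series of the triangle function.

*Proof of Theorem 1. Construction.* Take the tests of Lemma 2 and add the test $(\{0\},+1,1-\eta/4)$. Let $j_{\max}$ be the largest frequency. Choose a multiple $N$ of $4$ with $N\ge100j_{\max}/\eta$, and put $\xi_j=\pi/2+2\pi j/N$.

For each test, label the arcs spanned by $\{\xi_j:j\in I\}$ and $\{\xi_{-j}:j\in I\}$ with $c=-r-\mathrm i\varsigma$. Note that

$$\operatorname{Re}(cM)=\varsigma\operatorname{Im}M-r\operatorname{Re}M.$$

Apply Lemma 3 with $\epsilon$ a small constant times $\eta/N$. Convert $T$ to a method as in Section 3.1, using a companion realization.

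*Accepted words.* Take $\alpha$ from Lemma 2 and make its law symmetric. Round it to an angle $2\pi t/N$ with $t\equiv1\pmod4$, which moves it by at most $4\pi/N$. Let $m$ be the law of $t$ on $\mathbb Z_N$, and define $M$ by (7). Then

$$\big|M(e^{\mathrm i\xi_j})-1-\mathrm i\,\mathbb E\cos j\alpha\big|\le4\pi|j|/N.$$

Hence $\operatorname{Re}(cM)\ge\eta/4$ at the grid points of each arc, and by linearity on the whole arc. Moreover, $M$ is $N$-Lipschitz in $\xi$, and $M(1)=0$.

Let $\lambda=\eta/16$. We have $\operatorname{Re}(M+\lambda)\ge\lambda$ everywhere. Within $2\epsilon$ of an arc, we also have $\operatorname{Re}[c(M+\lambda)]\ge2\lambda\ge\lambda|c|$. Each direction $e^{\mathrm is\arg c}$ is a nonnegative combination of $1$ and $c/|c|$ whose coefficients sum to at least one. Lemma 3 therefore gives

$$\operatorname{Re}[(M+\lambda)T]\ge(\lambda-O(\epsilon))|T|\qquad(\epsilon<\xi\le\pi).$$

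For $0\le\xi\le\epsilon$, it gives the lower bound $(c_0\lambda-N\epsilon)|T|$. Since $(M+\lambda)/(1+\lambda)$ is a multiplier, the margin is at least a computable $\varepsilon=2^{-\mathrm{poly}}$. By Proposition 1, the method converges.

*Rejected words.* Suppose a multiplier makes $\operatorname{Re}(MT)$ positive at all $N$th roots of unity. On each arc, $T$ is a positive multiple of $-r'-\mathrm i\varsigma$ with $r'=r+O(\epsilon)$. Since $\operatorname{Re}M\ge0$,

$$\varsigma\operatorname{Im}M>(r-\eta/20)\operatorname{Re}M\qquad\text{at }\xi_{\pm j},\ j\in I.\tag{8}$$

Let $a_i$ be the total weight of the lags congruent to $i$ modulo $4$. At $\xi_0$, we have $M=1-a_0+a_2+\mathrm i(a_1-a_3)$. Thus (8) gives $a_1>(1-0.3\eta)(1-a_0)$. It follows that $a_1>0$ and $a_3\le1-a_0-a_1\le0.6\eta a_1$.

Let $\alpha=2\pi t/N$, where $t\equiv1\pmod4$ is drawn with probability $m_t/a_1$. The average of the values of $M$ at $\xi_j$ and $\xi_{-j}$ is

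$$1-\sum_tm_t(-\mathrm i)^t\cos(2\pi jt/N).$$

Its real part is at least $1-a_0-a_2\ge a_1$. Its imaginary part is within $a_3$ of $a_1\mathbb E\cos j\alpha$. Averaging (8), and using $r\ge\eta$, gives $\varsigma\,\mathbb E\cos j\alpha\ge r-\eta$ for every test. This contradicts Lemma 2. The margin is therefore zero, and Proposition 1 gives a periodic orbit.

*Upper bound.* The solution of the Lyapunov equation for a rational Schur matrix has polynomial bit length. This bounds its resolvent on the unit circle, so $T(e^{\mathrm i\xi})$ has a computable Lipschitz constant $\Gamma\le2^{\mathrm{poly}}$. The margin restricted to the $N$th roots of unity is the value of a linear program with $O(N)$ variables and constraints. By (7) and $|M|\le2$, this value exceeds $\operatorname{mar}(T)$ by at most $4\pi\Gamma/N$. Take $N=O(1+\Gamma/\varepsilon)$, round the coefficients, and solve the program. ∎

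## Appendix C: Proofs of Theorems 2 and 3

Both proofs use the following consequence of Proposition 1.

**Lemma 4 (Factorization).** *Suppose a method has rate $\rho_0<\rho<1$. There are functions $M_\pm=1-\sum_{t\ge1}\chi_t^\pm\zeta^{-t}$, with finitely supported nonnegative weights of total mass less than one, such that $M_+\overline{M_-}$ is a positive multiple of a multiplier on the unit circle and*

$$F(\zeta)=T(\rho\zeta)\,M_+(\zeta)/M_-(\zeta)$$

*is analytic with positive real part on $|\zeta|\ge1$. Moreover, $F(\infty)=1$.*

*Proof.* Proposition 1 gives a multiplier $M$ with $\operatorname{Re}[M(\zeta)T(\rho\zeta)]>0$. After truncating and slightly shrinking its weights, we may assume that they have finite support and mass less than one.

View the weights as the steps of a killed random walk. The Wiener–Hopf factorization [21, Chapters XII and XVIII] states that $M$ is a positive multiple of $M_+\overline{M_-}$, where $\chi^\pm$ are the defective laws of the sizes of the first strict ascending and descending ladder heights. These laws have finite support and mass less than one. On the circle, $F$ has the same phase as $M(\zeta)T(\rho\zeta)$. The minimum principle extends $\operatorname{Re}F>0$ to the exterior. ∎

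**Lemma 5 (Lattices as frequencies).** *From the input of Theorem 2, one can compute integers $n,D,K$ with $K\ge4D\gamma^4$. For every sufficiently large multiple $R$ of a further computable integer, one can compute a rational $Q\ge1/K$ and $\xi\in\mathbb Q^n$ with the properties below. The time is polynomial in the input length and $\log R$. Write $x(t)$ for $t\xi$ reduced modulo $\mathbb Z^n$ to $[-\frac12,\frac12)^n$.*

1. *In case 1 of Theorem 2, some random integer $t\in[1,2DQ]$ satisfies $\|x(t)\|\le3r/R$ and $\mathbb E\,x(t)=0$.*
2. *In case 2, $\|x(t)\|\ge\gamma r/(2R)$ for all integers $0<t<KQ$.*
3. *The $2n+1$ points $1,e^{\pm2\pi\mathrm i\xi_j}$ have mutual distances at least $\Delta$, where $1/\Delta=O^*(QR)$.*

*Proof.* By adjoining long integer vectors orthogonal to $\Lambda$, we may assume that it has full rank. Put $\varphi(u)=\sum_l(2r+1)^{l-1}u_l$ and $D=(2r+1)^m$. A nonzero $u\in\Lambda$ of norm at most $r$ satisfies $1\le|\varphi(u)|\le D$.

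Take the least $J\ge1$ with $K=2^{J+1}-1\ge4D\gamma^4$, and let $n=mJ$. Define

$$\mathcal L=\Big\{(y,v^1,\dots,v^J)\in\mathbb Z\times\Lambda^J:\ y\equiv\sum_j(2^j-1)\varphi(v^j)\pmod K\Big\}.$$

We write its vectors as $(y,v)$ with $v\in\mathbb Z^n$.

In case 1, choose a short $u$ with $\varphi(u)>0$. For $0\le j\le J$, let $v_j$ have $-2u$ in block $j$, $u$ in block $j+1$, and zero elsewhere, omitting the blocks $0$ and $J+1$. Then

$$(\varphi(u),v_j)\in\mathcal L,\qquad\|v_j\|\le\sqrt5\,r,\qquad\sum_j2^{-j}v_j=0.\tag{9}$$

In case 2, every nonzero vector of $\mathcal L$ has either $\|v\|>\gamma r$, or $v=0$ and $|y|\ge K$.

Compute a Hermite basis $b_0,\dots,b_n$ of $\mathcal L$, with $b_j$ vanishing in the coordinates before $j$. Let $R$ be a multiple of $\det\mathcal L$, and let $e_0,\dots,e_n$ be the unit vectors. Then $Re_j$ is an integer combination of $b_j,\dots,b_n$. The vectors

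$$u_j=Re_j+b_{j-1}\quad(1\le j\le n),\qquad u_0=\pm b_n$$

therefore form another basis of $\mathcal L$. For large $R$, define $Q$ and $\xi$ by $u_0=e_0/Q+\sum_j\xi_ju_j$, choosing the sign so that $Q>0$.

The vectors of $\mathcal L$ are now exactly

$$(y,v)=(t/Q)e_0+\sum_jx_ju_j,\qquad t\in\mathbb Z,\quad x\in t\xi+\mathbb Z^n.$$

Here $x$ is an invertible linear function of $v$, and

$$v=Rx+O^*(\|x\|),\qquad y=t/Q+O^*(\|x\|).$$

Item 1 follows by drawing the vectors in (9) with probabilities proportional to $2^{-j}$. Item 2 follows from the dichotomy above, since $v=0$ forces $y=t/Q$. The vector $(K,0)$ shows that $KQ$ is a positive integer.

For item 3, let $a\in\mathbb Z^n$ with $0<\|a\|\le2$. Some basis vector $b_j=(y,v)$ has $|\langle a,v\rangle|\ge1$. Its coordinates satisfy $|t|=O^*(Q)$ and $1/(2R)\le|\langle a,x\rangle|\le1/2$. Thus $\langle a,\xi\rangle$ is at distance at least $1/(2R|t|)$ from $\mathbb Z$. Apply this to $\xi_j$, $2\xi_j$, and $\xi_j\pm\xi_l$. ∎

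*Proof of Theorem 2.* Use Lemma 5, and set

$$\nu=2n+1,\qquad\eta=\frac{r^2}{\nu R^2},\qquad\tau_0=\frac{2DQ}{\eta},\qquad\kappa=\frac{\tau_0}{\nu\eta}.$$

Perturb each $\xi_j$ by at most $1/(KQR^3)$ so that $e^{2\pi\mathrm i\xi_j}$ is a rational point of the circle. This changes $t\xi$ by $O^*(R^{-3})$ for $t\le KQ$, and it preserves item 3 of the lemma. Let $S$ be the direct sum of $1$ and the corresponding rotations.

We have $1/(\tau_0\Delta)=O^*(1/R)$. Choose $R=2^{\mathrm{poly}}$ large enough for the estimates below.

*Case 1.* Let $\tau=2000\tau_0$ and $\rho=1-1/\tau$. With $t$ from Lemma 5, put

$$M(\zeta)=1-(1-\eta)\,\mathbb E\,\zeta^{-t}.$$

Since $\rho^{2t}\ge1-2t/\tau>1-\eta$, this multiplier satisfies the first condition in (3) and has no zero on $|\zeta|\ge\rho$. We have $M(1)=\eta$. Because $\mathbb E\,x(t)=0$, Taylor expansion gives

$$M(e^{\pm2\pi\mathrm i\xi_j})=\eta+2\pi^2\,\mathbb E\,x_j(t)^2+O^*(R^{-3}).$$

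The numbers $F_\omega=\kappa M(\omega)$ therefore satisfy

$$\operatorname{Re}F_\omega\ge\frac{\tau_0}{2\nu},\qquad|1+F_\omega|\le2\operatorname{Re}F_\omega,\qquad\sum_{\omega\in\Omega}\operatorname{Re}F_\omega\le400\tau_0.$$

We seek a rational $F$, analytic with positive real part on $|\zeta|\ge\rho$, such that $F(\infty)=1$ and $F(\omega)=F_\omega$. By the Nevanlinna–Pick theorem, one exists if

$$\begin{pmatrix}2&(1+\overline{F_{\omega'}})_{\omega'}\\(1+F_\omega)_\omega&\mathcal P\end{pmatrix}\succ0,\qquad\mathcal P_{\omega\omega'}=\frac{F_\omega+\overline{F_{\omega'}}}{1-\rho^2\bar\omega\omega'}.$$

The diagonal entries of $\mathcal P$ are at least $\tau\operatorname{Re}F_\omega$, and the other entries are $O(\tau_0/\Delta)$. For large $R$, diagonal dominance gives $\mathcal P\succeq\frac\tau2\operatorname{diag}(\operatorname{Re}F_\omega)$. The Schur complement is then at least

$$2-\frac8\tau\sum_\omega\operatorname{Re}F_\omega\ge2-1.6>0.$$

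So $F$ exists, and averaging it with $\overline{F(\bar\zeta)}$ makes its coefficients real. The function $T=F/M$ satisfies (2) and (3). Hence $\tau_{\rm cvx}\le2000\tau_0$.

*Case 2.* Let $\tau=\gamma^2\tau_0/7$, and suppose that some method has a rate below $\rho=1-1/\tau$. Take $F$ and $M_\pm$ from Lemma 4. The Herglotz representation gives a probability measure $\sigma$ on the circle such that

$$|F(\omega/\rho)|\le\int\frac{2}{|\omega-\rho s|}\,d\sigma(s).$$

For each $s$, at most one mode is closer than $\Delta/2$ to $\rho s$. Hence $\sum_\omega|F(\omega/\rho)|\le2\tau+4\nu/\Delta\le3\tau$. Since $T(\omega)=\kappa$ and $|M_-|\le2$,

$$\kappa\sum_\omega\operatorname{Re}M_+(\omega/\rho)\le6\tau.\tag{10}$$

The sum in (10) is a convex combination of $\nu$ and the numbers

$$s_t=\sum_\omega\big(1-\rho^t\operatorname{Re}\omega^t\big),\qquad t\ge1.$$

For $t<KQ$, the inequality $1-\rho^t\cos y\ge(1-\cos y)/2$ and Lemma 5 give

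$$s_t\ge8\|x(t)\|^2-O^*(R^{-3})\ge\gamma^2\nu\eta.$$

For $t\ge KQ$, we have $t/\tau\ge2\gamma^2\eta$. Since $\gamma^2\eta\le1/2$ for large $R$, this gives $s_t\ge\nu(1-e^{-2\gamma^2\eta})\ge\gamma^2\nu\eta$.

The left side of (10) is thus at least $\kappa\gamma^2\nu\eta=7\tau$, a contradiction. ∎

*Proof of Theorem 3.* The first inequality holds because (3) certifies the rate. For the second, take a method with rate $\rho_0<\rho<1$ for the condition number $\kappa'=20\kappa-19$. Let $F$ and $M_\pm$ be as in Lemma 4, and put $V=M_-/M_+$.

Let $\mathcal K$ be the cone of finite sums $a_0+\sum_{t\ge1}a_t(1-\zeta^{-t})$ with all $a_t\ge0$. Its elements have nonnegative real part on $|\zeta|\ge1$. On the circle, write

$$M_+\overline{M_-}=U_++\overline{U_-},\qquad U_\pm\in\mathcal K,\qquad U_-(1)=0.$$

The weight of lag $t$ in $U_+$ is $\chi_t^+-\sum_s\chi_{t+s}^+\chi_s^-\le\chi_t^+$. Also, $0<U_+(1)=M_+(1)M_-(1)\le M_+(1)$. Hence $M_+-U_+\in\mathcal K$. The function

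$$\tilde M=2(M_+-U_+)+U_++U_-$$

thus lies in $\mathcal K$, with $\tilde M(1)>0$ and $\tilde M(\infty)\ge1$. On the circle,

$$\operatorname{Re}(M_+\overline{M_-})\le\operatorname{Re}\tilde M\le2|M_+|+|M_+M_-|\le4|M_+|,$$

$$|\operatorname{Im}\tilde M|=\big|\operatorname{Im}[M_+(2-\overline{M_-})]\big|\le2|M_+|.$$

Consequently, $\tilde V=\tilde M(\infty)/\tilde M$ satisfies

$$\operatorname{Re}\tilde V\ge\frac{\operatorname{Re}(M_+\overline{M_-})}{20|M_+|^2}=\frac{\operatorname{Re}V}{20}.$$

It follows that

$$Y=\frac{\kappa'/F+20\tilde V-V}{20\kappa}$$

is analytic with positive real part on $|\zeta|\ge1$, and $Y(\infty)=1$. At each point $\omega/\rho$, we have $\kappa'/F=V$, so $Y=\tilde V/\kappa$.

Define $\tilde T(\rho\zeta)=\tilde V(\zeta)/Y(\zeta)$. Then $\tilde T$ satisfies (2) for the condition number $\kappa$. Write $1/\tilde V=1-\sum_{t\ge1}\tilde m_t\zeta^{-t}$, where $\tilde m_t\ge0$ and $\sum_t\tilde m_t<1$. The product of $\tilde T$ and the causal multiplier with weights $\tilde m_t\rho^t$ is $1/Y(\zeta/\rho)$, which has positive real part on $|\zeta|\ge\rho$. This pair satisfies (3) with rate $\sqrt\rho$. Since $1/(1-\sqrt\rho)\le2/(1-\rho)$, the claim follows. ∎
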